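# Longer Lists in Large Balanced Random Markets: A Short Proof for Serial Dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Serial Dictatorship with $n$ single-seat schools, where each student independently lists $d$ schools uniformly at random. The main theorem of Faenza and Vuorinen (2025) states that, for fixed $d\le \ell$ and $n$ large enough, each of the first $n$ students is at least as likely to be matched when all lists have length $\ell$ as when all have length $d$. Their argument combines a functional law of large numbers with several pages of estimates on a nonlinear differential equation.

We give a short, self-contained proof of this theorem. One change of variables replaces the estimates, and a second-moment recursion replaces the limit theorem. A union bound covers the students at the front of the order, for whom the limit is uninformative.

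## 1 Introduction

School choice systems often cap the number of schools that an applicant may rank. Raising the cap affects a student in two ways. She can try more schools, but so can everyone ahead of her, and fewer seats remain when her turn comes. It is not evident which effect is larger.

Faenza and Vuorinen [2025] study this question for Serial Dictatorship with single-seat schools and independent, uniformly random lists. They find that, in a large market, the first effect prevails for every student whose position does not exceed the number of schools. Their proof passes to a continuous market governed by $x'=1-x^d$, differentiates with respect to $d$, and reduces the claim to the sign of an integral. That sign is determined through series expansions and a sequence of logarithmic and polynomial inequalities, which occupy most of their Appendix C.

In this paper we show that none of these estimates is needed for the main theorem.

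### 1.1 Our Contributions

We prove the theorem of Faenza and Vuorinen in full (Theorem 2.1): for all fixed list lengths $d\le\ell$, there is one threshold on the number $n$ of schools beyond which the comparison holds for all students $i\le n$. The proof has three steps and uses only calculus and elementary probability.

**1. Comparison of continuous markets.** We ask when the risk of remaining unmatched reaches a given level. If this happens at time $t>0$ with lists of length $d$, one substitution shows that with lists of length $\ell>d$ it happens after time $t^{d/\ell}$. Since $t^{d/\ell}\ge t$ for $t\le1$, longer lists carry strictly less risk throughout $(0,1]$ (Theorem 2.2). This is the main simplification.

**2. Distance between the discrete and continuous markets.** For every student $i\le n$, the risks in the two markets differ by at most $4d^2/\sqrt n$ (Lemma 2.3). The proof needs no continuous-time embedding, martingale inequality or limit theorem.

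**3. Students at the front of the order.** When $i-1\le n/(d+1)$, a union bound gives the comparison directly, for every $n\ge\ell$ (Lemma 2.4).

### 1.2 Organization of the Paper

The rest of this section reviews earlier work and fixes notation. Section 2 describes the two markets, states the results, and compares our argument with the original one. Section 3 contains all the proofs, and Section 4 concludes.

### 1.3 Related Literature

The closest work is [Faenza and Vuorinen, 2025]. The model, the theorem and the plan of passing through a continuous market are theirs. So are the integral representation (4) and the $d^2/n$ approximation in (5) below. We prove every fact that we use.

Random markets with short lists were studied earlier by Immorlica and Mahdian [2015]. Arnosti [2023] obtains large-market limits for school choice lotteries in a more general model. The approximation of Markov chains by differential equations is classical [Kurtz, 1970; Wormald, 1995], and it has been applied to greedy online matching, for instance by Mastin and Jaillet [2013]. Our second-moment recursion is the usual one from stochastic approximation [Robbins and Monro, 1951].

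The solution of $x'=1-x^d$, $x(0)=0$, is known as the generalized hyperbolic tangent $\tanh_d$. Karp and Prilepkina [2014] study its dependence on $d$ and prove that $d\mapsto\tanh_d(t)$ is concave. Here we need the monotonicity of $d\mapsto\tanh_d(t)^d$ for $t\le1$. The step in which we compare an integral with its upper limit is a device familiar from inequalities of Steffensen type; see, e.g., [Fink, 1982; Rabier, 2012]. We are not aware of an earlier use of it for this problem.

### 1.4 Notation

We keep the symbols of Faenza and Vuorinen: $n$ counts schools, $i$ indexes students, and $d,\ell$ are list lengths. Superscripts are dropped when the market is fixed. As usual, $\binom kd=0$ for integers $0\le k<d$.

## 2 Models and Results

### 2.1 The Discrete Market

**Model description.** There are $n$ schools with one seat each. Students $1,2,\dots$ hold independent, uniformly random ordered lists of $d\le n$ distinct schools. They act in order, each taking the first school on her list that is still free. A student whose listed schools are all taken stays unmatched. Let $M_i^{n,d}$ be the indicator that student $i$ is matched.

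**Main result.**

**Theorem 2.1** (Faenza and Vuorinen). *For all positive integers $d\le\ell$ there is $n_0=n_0(d,\ell)$ such that, whenever $n\ge n_0$ and $1\le i\le n$,*
$$
\mathbb P\big(M_i^{n,\ell}=1\big)\ \ge\ \mathbb P\big(M_i^{n,d}=1\big). \tag{1}
$$

**Dynamics.** Let $T_i^{n,d}=\sum_{j<i}M_j^{n,d}$ be the number of schools taken before the turn of student $i$. Her list is independent of the earlier lists, and she stays unmatched exactly when it consists of taken schools. Hence
$$
\mathbb P\big(M_i^{n,d}=0\mid T_i^{n,d}\big)=f_d\big(T_i^{n,d}\big),
\qquad\text{where}\quad f_d(k)=\binom kd\Big/\binom nd . \tag{2}
$$
The function $f_d$ is nondecreasing on $\{0,\dots,n\}$.

### 2.2 The Continuous Market

For real $d\ge1$, the fraction of schools taken by time $t\ge0$ in the continuous market is the solution $x_d(t)$ of
$$
x_d(0)=0,\qquad x_d'(t)=1-x_d(t)^d. \tag{3}
$$
Explicitly, $x_d$ is the inverse of
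$$
\tau_d(x)=\int_0^x\frac{du}{1-u^d}. \tag{4}
$$
This is an increasing bijection from $[0,1)$ onto $[0,\infty)$, because $0<1-u^d\le d(1-u)$ on $[0,1)$.

We call $y_d(t)=x_d(t)^d$ the *risk* at time $t$. It is the continuous counterpart of the probability of staying unmatched. By (3), $0\le y_d'\le d$.

**Theorem 2.2.** *For real $1\le d<\ell$ and $0<t\le1$, we have $y_\ell(t)<y_d(t)$.*

### 2.3 From the Continuous Market to the Discrete One

Student $i$ corresponds to the time $t_i=(i-1)/n$. The first lemma bounds the error in this correspondence.

**Lemma 2.3.** *For all positive integers $d\le n$ and $i\le n$,*
$$
\Big|\mathbb P\big(M_i^{n,d}=0\big)-y_d(t_i)\Big|\le \frac{4d^2}{\sqrt n}.
$$

Together with Theorem 2.2, this settles (1) for large $n$ when $t_i$ is bounded away from $0$. Near $0$ both risks vanish, and we argue in the discrete market instead.

**Lemma 2.4.** *Let $d<\ell\le n$ be positive integers. Then (1) holds for every $i$ with $t_i\le 1/(d+1)$.*

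### 2.4 Comparison with the Original Argument

**The integral inequality.** Our proof of Theorem 2.2 does not differentiate with respect to $d$. The observation behind it, namely $x_d(s)\le s$, also settles the integral inequality to which Faenza and Vuorinen reduce their Theorem 2.8. For $0<t\le1$, substituting $u=x_d(s)$ gives
$$
\int_0^{x_d(t)}\frac{1+\log u}{1-u^d}\,du=\int_0^t\big(1+\log x_d(s)\big)\,ds\le\int_0^t(1+\log s)\,ds=t\log t\le0 .
$$
Their longer estimates also give two-sided bounds on the match probability of student $n$, which we do not pursue.

**The passage to finite markets.** Faenza and Vuorinen deduce Theorem 2.1 from the weak inequality $y_\ell\le y_d$ and pointwise convergence of the match probabilities. These two facts alone do not order the probabilities at finite $n$. In particular, both risks tend to $0$ for students with $i=o(n)$. The strict inequality in Theorem 2.2, the uniform bound in Lemma 2.3 and the direct argument in Lemma 2.4 complete this step.

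## 3 Proofs of Main Results

### 3.1 Connecting the Two Markets

We first record three bounds. For $0\le k\le n$,
$$
f_d(k)=\prod_{j=0}^{d-1}\frac{\max(k-j,0)}{n-j}.
$$
Each factor lies in $[0,k/n]$ and is at least $k/n-d/n$. A product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Therefore, for $1\le d\le n$, and for $d<\ell\le n$ in the second bound,
$$
f_d(k)\le\frac kn,\qquad f_\ell(k)\le\frac kn\,f_d(k),\qquad \big|f_d(k)-(k/n)^d\big|\le\frac{d^2}{n}. \tag{5}
$$

**Proof of Lemma 2.3.** Let $D_i=T_i/n-x_d(t_i)$, so that $D_1=0$ and $|D_i|\le1$. By (3) and the mean value theorem, there is a deterministic $s_i\in[t_i,t_{i+1}]$ such that
$$
D_{i+1}=D_i+\frac{Z_i}{n},\qquad Z_i=M_i-1+y_d(s_i)\in[-1,1].
$$
By (2), (5) and $|y_d(s_i)-y_d(t_i)|\le d/n$,
$$
\mathbb E(Z_i\mid T_i)=y_d(s_i)-f_d(T_i)=\Big[x_d(t_i)^d-(T_i/n)^d\Big]+R_i,\qquad |R_i|\le\frac{2d^2}{n}.
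$$
The product of $D_i$ and the bracket is nonpositive, since $u\mapsto u^d$ is increasing. Thus $\mathbb E(D_iZ_i)\le 2d^2/n$, and
$$
\mathbb E(D_{i+1}^2)=\mathbb E(D_i^2)+\frac2n\,\mathbb E(D_iZ_i)+\frac1{n^2}\,\mathbb E(Z_i^2)\le \mathbb E(D_i^2)+\frac{5d^2}{n^2}.
$$
Summing gives $\mathbb E(D_i^2)\le5d^2/n$ for $i\le n$. Since $u\mapsto u^d$ is $d$-Lipschitz on $[0,1]$, (2), (5) and the Cauchy–Schwarz inequality yield
$$
\big|\mathbb P(M_i=0)-y_d(t_i)\big|\le\frac{d^2}{n}+d\,\mathbb E|D_i|\le\frac{(1+\sqrt5)\,d^2}{\sqrt n}\le\frac{4d^2}{\sqrt n}. \qquad\blacksquare
$$

### 3.2 Continuous Market

**Proof of Theorem 2.2.** Put $\theta=d/\ell\in(0,1)$ and $x=x_d(t)\in(0,1)$. For $0<v<1$ we have $\tau_d(v)>v$ by (4), and hence $v^{\theta-1}>\tau_d(v)^{\theta-1}$. The substitution $u=v^\theta$, under which $u^\ell=v^d$, gives
$$
\tau_\ell(x^\theta)=\int_0^x\frac{\theta v^{\theta-1}}{1-v^d}\,dv\ >\ \int_0^x\theta\,\tau_d(v)^{\theta-1}\,\tau_d'(v)\,dv=\tau_d(x)^\theta=t^\theta\ \ge\ t .
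$$
Applying the increasing function $x_\ell$, we get $x^\theta>x_\ell(t)$. Raising both sides to the power $\ell$ gives $y_d(t)>y_\ell(t)$. $\blacksquare$

### 3.3 Discrete Market

**Proof of Lemma 2.4.** Let $m=i-1$ and $t=m/n$. The hypothesis says that $1-dt\ge t$.

Consider the market with lists of length $d$. Each of the first $m$ students finds at most $m$ schools taken. By (2) and (5), she stays unmatched with probability at most $f_d(m)\le t$. By the union bound, any given $d$ of these students are all matched with probability at least $1-dt$. The number of such fully matched $d$-sets is $\binom{T_i^{n,d}}{d}$, so
$$
\mathbb E\binom{T_i^{n,d}}{d}\ge(1-dt)\binom md .
$$
Dividing by $\binom nd$ and using (2), (5) and $T_i^{n,\ell}\le m$, we obtain
$$
\mathbb P\big(M_i^{n,d}=0\big)\ge(1-dt)f_d(m)\ge t\,f_d(m)\ge f_\ell(m)\ge\mathbb P\big(M_i^{n,\ell}=0\big). \qquad\blacksquare
$$

**Proof of Theorem 2.1.** We may assume $d<\ell$. By Theorem 2.2 and continuity,
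$$
\gamma=\min_{1/(d+1)\le t\le1}\big(y_d(t)-y_\ell(t)\big)>0 .
$$
Let $n\ge n_0=\lceil 64\ell^4/\gamma^2\rceil$, which is at least $\ell$ because $\gamma\le1$. Let $i\le n$. If $t_i\le1/(d+1)$, then (1) is Lemma 2.4. Otherwise, Lemma 2.3 applied to both list lengths gives
$$
\mathbb P\big(M_i^{n,d}=0\big)-\mathbb P\big(M_i^{n,\ell}=0\big)\ge\gamma-\frac{8\ell^2}{\sqrt n}\ge0 . \qquad\blacksquare
$$

## 4 Conclusions

The theorem of Faenza and Vuorinen becomes simple once the two markets are compared at equal risk. The assumption $i\le n$ enters that comparison only through the inequality $t^{d/\ell}\ge t$, which holds exactly on $[0,1]$. We have not determined whether (1) holds for all $i\le n$ at every market size $n\ge\ell$. Nor do we address their conjecture on schools with several seats.
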